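# The price of adaptation in additive wavelet regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one equispaced covariate, an $\ell_1$ penalty on wavelet coefficients adapts to unknown smoothness and to jumps at a logarithmic cost. We show that both properties can fail with two equispaced covariates, for every convex penalty that acts on the two components separately. For penalties chosen before seeing the responses, the worst-case price of adapting to smoothness is exactly of order $n^{1/8}$. With oracle tuning, one jump per component still forces the rate $n^{-2/3}$, although $(\log n)/n$ is attainable. When smoothness and radius are both unknown, tuning over $r$ weighted $\ell_1$ penalties costs $n^{\Theta(1/r^2)}$. Reweighted versions of the `waveMesh` estimator attain all three bounds.

## 1 Introduction

We study the additive model
$$y_i=f^0(x_i)+\varepsilon_i,\qquad f^0(x_i)=g_1(x_{i1})+g_2(x_{i2})\qquad(i=1,\dots,n),$$
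with fixed $x_i\in[0,1]^2$ and independent standard Gaussian errors. The usual estimators minimize squared error plus one convex penalty per component. Examples include AMlet (Sardy and Tseng, 2004), the fused lasso additive model (Petersen et al., 2016), additive trend filtering (Sadhanala and Tibshirani, 2019) and `waveMesh` (Haris, Simon and Shojaie, 2018).

Haris et al. give two guarantees. Their univariate estimator is nearly minimax over Besov balls without knowing the smoothness $s$. Their additive guarantee uses a penalty built from $s$, and its fast rate assumes a compatibility condition. It is natural to ask for an additive guarantee that needs neither. There is no statistical obstacle, since $\ell_0$ penalization obeys an oracle inequality on every design (Birgé and Massart, 2001).

The positive results we know for componentwise convex penalties do not answer this question. They tune to a known class (Sadhanala and Tibshirani, 2019), or they assume compatibility and otherwise give slow rates (Tan and Zhang, 2019). Recent minimax theory for dependent designs assumes a joint density bounded above and below (Ferrere et al., 2026).

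The closest lower bound is due to Zhang, Wainwright and Jordan (2017). Going beyond lasso examples such as that of Dalalyan et al. (2017), they show that penalties separable across *every coefficient* can be held to the rate $n^{-1/2}$ in sparse linear regression. We borrow their device of placing opposite coefficients on nearly collinear columns. Our arguments also set noise fitting against shrinkage bias, a tension formalized by Bellec (2018). For orthogonal designs, Cai (2008) shows that coefficientwise rules pay a logarithmic price for adaptation.

In this paper we show that with two covariates the price is polynomial, and we determine it. In our first two lower bounds the penalty need only split into *two blocks*. It may depend on the whole design and need not involve wavelets. Both covariates are exactly equispaced, so interpolation plays no part.

Section 2 describes the estimators and designs, Section 3 states the results, and Section 4 concludes. All proofs are in the supplementary material below.

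## 2 Methodology

### 2.1 Wavelets on balanced designs

Let $K\le n$ be powers of two. We identify functions on the mesh $\{1/K,\dots,1\}$ with vectors in $\mathbb R^K$, with inner product $\langle a,b\rangle=K^{-1}a^\top b$ and norm $\|\cdot\|$. On $\mathbb R^n$ we use $\langle u,v\rangle_n=n^{-1}u^\top v$ and $\|\cdot\|_n$. The symbol $\|\cdot\|_q$ denotes the unnormalized $\ell_q$ norm.

A design is *balanced* if each covariate takes each mesh value exactly $n/K$ times. The interpolation matrices of `waveMesh` then reduce to the isometries $(R_jg)_i=g(x_{ij})$. Each covariate on its own therefore poses the classical equispaced problem.

Fix a periodized, compactly supported orthogonal wavelet family. Its discrete transform gives an orthonormal basis of $\mathbb R^K$, consisting of the constant $1$ and vectors $\psi_{\ell k}$ with $0\le\ell<\log_2K$ and $0\le k<2^\ell$. For a constant $L$, the vector $\psi_{\ell k}$ vanishes outside $[(k-L)2^{-\ell},(k+L)2^{-\ell}]$ modulo 1.

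Write $\beta_{\ell k}(g)=\langle g,\psi_{\ell k}\rangle$. For $1\le q_1,q_2\le\infty$, the discrete Besov norm of $g$ is
$$|\langle g,1\rangle|+\Big\|\big(2^{\ell(s+1/2-1/q_1)}\|\beta_\ell(g)\|_{q_1}\big)_\ell\Big\|_{q_2}.$$
Let $\mathcal F^s_{q_1,q_2}(M)$ be the set of vectors $R_1g_1+R_2g_2$ in which both components have norm at most $M$. Our benchmark is the classical minimax rate $m_*/n$ (Donoho and Johnstone, 1998), where
$$m_*=m_*(s,M)=(nM^2)^{1/(2s+1)}.$$

### 2.2 Componentwise convex estimators

We consider $\hat f=\hat\mu+R_1\hat a+R_2\hat b$, where
$$(\hat\mu,\hat a,\hat b)\in\arg\min_{\mu,a,b}\ \tfrac12\|y-\mu-R_1a-R_2b\|_n^2+P_1(a)+P_2(b).\tag{1}$$
Here $P_1,P_2:\mathbb R^K\to[0,\infty]$ are proper convex functions for which the minimum is always attained. The fit $\hat f$ is unique, and its risk is $\mathcal R(f^0)=\mathbb E\|\hat f-f^0\|_n^2$.

A convex penalty on any linear parametrization of a component induces a convex penalty on its values, by partial minimization. Thus (1) covers `waveMesh` with any computational mesh and any interpolation scheme. It also covers sparse additive, group, spline and total variation penalties.

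Our upper bounds use *weighted* `waveMesh`, in which $P_1=P_2=P_w$ and
$$P_w(g)=\sum_{\ell,k}w_{\ell k}|\beta_{\ell k}(g)|,\qquad 0\le w_{\ell k}<\infty.\tag{2}$$
We write $w_\ell$ when the weights depend only on the level.

### 2.3 Two families of designs

A balanced design is described by the matrix $T_{uv}=(K/n)\,\#\{i:x_i=(u/K,v/K)\}$, which satisfies $\langle R_1a,R_2b\rangle_n=\langle a,Tb\rangle$. Put $\mathcal E(a)=\langle a,(I-T)a\rangle$. Both designs below have $T$ symmetric with $0\preceq T\preceq I$.

The *mixture design* puts $N$ observations on each of the $K^2$ pairs of mesh points and spreads the rest evenly along the diagonal. With $\delta=NK^2/n\le1$ and $\bar a=\langle a,1\rangle$,
$$Ta=(1-\delta)a+\delta\bar a,\qquad \mathcal E(a)=\delta\|a-\bar a\|^2.\tag{3}$$

The *neighbor design* puts $N\le n/(4K)$ observations on each ordered pair of adjacent mesh points, and fills the diagonal so as to be balanced. Let $D$ be the $(K-1)\times K$ first difference matrix, which has operator norm at most 2. Then
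$$T=I-(NK/n)D^\top D,\qquad\mathcal E(a)=(N/n)\|Da\|_2^2.\tag{4}$$

Haris et al. argue that compatibility is automatic for few covariates, using the inequality $\sum_j\|f_j\|_2\le\sqrt p\,\|\sum_jf_j\|_2$. That inequality needs an assumption on the design. On the mixture design, centered components $g$ and $-g$ violate it by the factor $\delta^{-1/2}$.

## 3 Theoretical results

We first treat penalties that do not depend on $y$. Our main inequality says that low risk at any one function forces high risk at a smooth perturbation of it. It has the form of the constrained risk inequality of Brown and Low (1996), but it comes from convexity instead of a testing argument.

**Theorem 1.** *There is a universal $c>0$ with the following property. Let $s>1/2$, and let $m$ and $K$ be powers of two with*
$$m^{2s+1}\le n,\qquad 2m\le K,\qquad 4K^4\le nm^{2s+1}.$$
*There is a mixture design with mesh size $K$ on which every estimator (1) satisfies, for all $f^0\in\mathbb R^n$ and all $q_1,q_2$,*
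$$\mathcal R(f^0)\le c\,\frac mn\quad\Longrightarrow\quad\sup_{h\in\mathcal F^s_{q_1,q_2}(1)}\mathcal R(f^0+h)\ge c\,\frac{m^{1/2-s}}{\sqrt n}.$$

For fixed $s>1/2$ and large $n$, the choice $K=2m$ is allowed whenever $m^{2s+1}\le n$. The next result shows that weighted `waveMesh` attains the whole trade-off, with no logarithmic loss.

**Theorem 2.** *Let $\ell_0\ge0$ be an integer and suppose $w_\ell\ge2\sqrt{(\ell-\ell_0)_+/n}$ for all $\ell$. On every balanced design, weighted `waveMesh` satisfies*
$$\mathcal R(R_1g_1+R_2g_2)\le8\cdot2^{\ell_0}/n+4P_w(g_1)+4P_w(g_2).$$
*If the weights equal their lower bounds and $m=2^{\ell_0}$, then for all $s>1/2$, $M$, $q_1$ and $q_2$,*
$$\sup_{\mathcal F^s_{q_1,q_2}(M)}\mathcal R\le\frac{8m}n+16\,C_{s,n}M\,\frac{m^{1/2-s}}{\sqrt n},\qquad C_{s,n}=\sum_{i=1}^{\log_2n}\sqrt i\,2^{-i(s-1/2)}.\tag{5}$$

Thresholds of this shape go back to Delyon and Juditsky (1996). Note that $C_{s,n}$ is bounded in $n$.

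The two theorems apply directly to ordinary additive `waveMesh` with a constant weight of at least $2\sqrt{(\log_2K)/n}$. Its risk at zero is at most $8/n$. Theorem 1 with constant $m$ then gives worst-case risk at least $c_sn^{-1/2}$, however large $s$ is.

To measure the best possible compromise, fix $q_1,q_2$ and define the price of adapting over a set $\mathcal S$ of smoothness values by
$$\pi_n(\mathcal S)=\max_{\text{balanced designs}}\ \inf_{P_1,P_2}\ \sup_{s\in\mathcal S}\ n^{\frac{2s}{2s+1}}\sup_{\mathcal F^s_{q_1,q_2}(1)}\mathcal R .$$
The penalties are chosen after the design.

**Corollary 1.** *As $n\to\infty$, $\ \pi_n\big((1/2,\infty)\big)\asymp n^{1/8}$. For fixed $1/2<s<s'$,*
$$\pi_n(\{s,s'\})\asymp n^{\frac{2s-1}{2s+1}\left(\frac1{2s+1}-\frac1{2s'+1}\right)}.$$

So no fixed componentwise convex penalty is nearly minimax on all balanced designs at even two such smoothness values.

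In practice penalties are tuned from the data. Our remaining lower bounds hold simultaneously for all tuning parameters, so they apply to cross-validation and to an oracle who knows $f^0$. We begin with a single jump, for which univariate soft thresholding has risk $O(\log^2n/n)$ (Donoho and Johnstone, 1994).

**Theorem 3.** *Let $n$ exceed a universal constant and let $1\le r\le n^{1/3}$. There is a neighbor design with the following property. Let $Q_1,\dots,Q_r$ be any closed, even, convex penalties vanishing at zero. Then there are a function*
$$f^0(x)=\mathbf 1\{x_1>t\}-\mathbf 1\{x_2>t\}$$
*and an event of probability at least $1/2$ on which*
$$\|\hat f-f^0\|_n^2\ge2^{-20}(rn)^{-2/3}.$$
*This holds simultaneously for all fits (1) with $P_1=\lambda Q_\nu$, $\lambda>0$, $\nu\le r$, and any convex $P_2\ge0$ vanishing at zero.*

For bounded $r$ the rate is sharp. A step has $O(1)$ nonzero coefficients at level $\ell$, each $O(2^{-\ell/2})$ by Cauchy–Schwarz. Hence $f^0\in\mathcal F^1_{1,\infty}(C)$, and (5) with $m\asymp n^{1/3}$ gives risk $O(n^{-2/3})$. In contrast, least squares with a search over the jump locations has risk $O(\log n/n)$ and runs in polynomial time. Selecting among $n^{o(1)}$ convex penalties does not change the exponent $2/3$.

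Finally, we ask how much tuning helps over Besov balls. Haris et al. propose three weight sequences: constant weights, weights $\sqrt{2\log\ell}$, and Besov weights $2^{\ell(s-1/2)}$. The next result determines what any list of $r$ such sequences can achieve.

**Theorem 4.** *Fix $1/2<s_-<s_+$, and consider the balls $\mathcal F^s_{1,1}(M)$ with $s\in[s_-,s_+]$ and $n^{-1/2}\le M\le1$. There are $c,C>0$, depending only on $s_\pm$, such that the following hold for large $n$ and $1\le r\le\sqrt{\log n}$.*

*(a) There is a balanced design on which, for any weight arrays $w^1,\dots,w^r$, one of the balls contains a function $f^0$ with the following property. With probability at least $1/2$,*
$$\|\hat f-f^0\|_n^2\ge c\,r^{-3}n^{c/r^2}\,m_*/n$$
*for all fits (1) with $P_1=\lambda P_{w^\nu}$, $\lambda\ge0$, $\nu\le r$, and any $P_2$ of the form (2).*

*(b) There are level weights $w^1,\dots,w^r$ such that, for each ball, some multiple $\lambda w^\nu$ gives maximal risk at most $Cn^{C/r^2}m_*/n$ on every balanced design.*

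*(c) If only $M=1$ is considered, the multiples of a single weight sequence achieve $Cm_*/n$.*

Thus adaptation to smoothness and radius within a fixed power of $\log n$ requires order $\sqrt{\log n/\log\log n}$ weighted regularization paths. That many suffice with oracle tuning. In the univariate equispaced problem, a single untuned fit loses only a logarithmic factor.

## 4 Conclusion

The adaptivity of convex wavelet shrinkage does not carry over to additive models unless the dependence between covariates is restricted. Among fixed componentwise convex penalties, reweighting `waveMesh` is already optimal, and the remaining price is $n^{1/8}$. Tuning can remove that price for a known radius. It does not remove the loss at jumps.

Our hard designs have replicated and strongly dependent covariates, so the results do not conflict with fast rates under compatibility. They also leave room for nonconvex penalties, penalties that couple the components, and weights estimated from the responses.

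# Supplementary material

## A Initial results

Write $\Pi_V$ for orthogonal projection onto $V$. We use the standard bounds $\Pr(|Z|>t)\le e^{-t^2/2}$ for $Z\sim N(0,1)$, and $\Pr(\chi^2_d\le d/2)\le e^{-d/16}$.

The residual $u=y-\hat f$ of (1) satisfies $\langle u,1\rangle_n=0$ and, for all $a$ and $b$,
$$\langle u,R_1(a-\hat a)\rangle_n\le P_1(a)-P_1(\hat a),\qquad\langle u,R_2(b-\hat b)\rangle_n\le P_2(b)-P_2(\hat b).\tag{6}$$

**Lemma 1 (From fits to components).** *If $T$ is symmetric and $0\preceq T\preceq I$, then*
$$\|R_1g-R_2g\|_n^2=2\mathcal E(g),\qquad\|\mu+R_1a+R_2b\|_n^2\ge\max\{\mathcal E(a),\mathcal E(b)\}.$$

*Proof.* The identity follows by expanding the square. For the inequality, absorb $\mu$ into $b$. Then
$$\|R_1a+R_2b\|_n^2=\|b+Ta\|^2+\langle a,(I-T^2)a\rangle\ge\mathcal E(a).$$
The bound by $\mathcal E(b)$ is symmetric. ∎

**Lemma 2 (Three-point inequality).** *For responses $y^0,y^1,y^2$, let $a^i$ and $u^i$ be the first component and the residual of a solution of (1). Then*
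$$\langle u^2-u^0,R_1(a^1-a^2)\rangle_n\le\tfrac14\|y^1-y^0\|_n^2.$$

*Proof.* We use cyclic monotonicity of subgradients. Adding three instances of (6) gives
$$\langle u^2,R_1(a^1-a^2)\rangle_n+\langle u^1,R_1(a^0-a^1)\rangle_n+\langle u^0,R_1(a^2-a^0)\rangle_n\le0.$$
So the left side in the lemma is at most $\langle u^1-u^0,R_1(a^1-a^0)\rangle_n$.

Two instances of (6) for the second components $b^i$ give $\langle u^1-u^0,R_2(b^1-b^0)\rangle_n\ge0$. Residuals are orthogonal to constants, so the left side is at most $\langle u^1-u^0,\hat f^1-\hat f^0\rangle_n$. The two vectors in this inner product sum to $y^1-y^0$. Now apply $\langle v,v'\rangle_n\le\|v+v'\|_n^2/4$. ∎

## B Proofs for fixed penalties

### B.1 Proof of Theorem 1

**Construction.** Put $A=m^{-s}$ and $\tau=\sqrt{m/n}$, so that $\tau\le A$. The assumption on $K$ says $K^2/n\le\tau/(2A)$. We can therefore choose a mixture design with
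$$\tau/(4A)\le\delta\le\tau/(2A).$$
Write $m=2^\ell$. For $\omega\in\{-1,1\}^m$, define
$$g_\omega=Am^{-1/2}\sum_k\omega_k\psi_{\ell k},\qquad h_\omega=R_1g_\omega-R_2g_\omega.$$
The Besov norm of $g_\omega$ is 1 for all $q_1,q_2$. Also $\|g_\omega\|=A$ and $\|h_\omega\|_n^2=2\delta A^2\le A\tau$.

Let $\gamma=1/600$ and $c=\gamma^2/50$. Suppose, for a contradiction, that $\mathcal R(f^0)\le c\tau^2$ and that $\mathcal R(f^0+h_\omega)\le cA\tau$ for every $\omega$.

**Stochastic part.** The variables $\xi_k=\sqrt n\langle\varepsilon,R_1\psi_{\ell k}\rangle_n$ are independent standard Gaussians. Draw fresh copies $\xi_k'$, independent of $\varepsilon$, and set
$$\varepsilon'=\varepsilon+n^{-1/2}\sum_k(\xi_k'-\xi_k)R_1\psi_{\ell k},\qquad\omega_k=\operatorname{sign}(\xi_k').$$
Then $\varepsilon'$ has the law of $\varepsilon$, and $\omega$ is independent of $\varepsilon$. Consider the responses
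$$y^0=f^0+\varepsilon,\qquad y^1=f^0+h_\omega+\varepsilon,\qquad y^2=f^0+\varepsilon'.$$
Let $e^0,e^1,e^2$ be the errors of the three fits relative to $f^0$, $f^0+h_\omega$ and $f^0$.

We have $\mathbb E\|\varepsilon'-\varepsilon\|_n^2=2\tau^2$. By Markov's inequality, with probability at least $1-4/50$,
$$\|e^0\|_n,\|e^2\|_n\le\gamma\tau,\qquad\|e^1\|_n\le\gamma\sqrt{A\tau},\qquad\|\varepsilon'-\varepsilon\|_n\le10\tau.\tag{7}$$

The average $m^{-1}\sum_k|\xi_k'|$ has mean $\sqrt{2/\pi}$ and second moment at most 1. By the Paley–Zygmund inequality, it exceeds $1/3$ with probability at least $(\sqrt{2/\pi}-1/3)^2>1/5$. Given $\xi'$, the sum $\sum_k\omega_k\xi_k$ is nonpositive with probability $1/2$. Hence, with probability at least $1/10$,
$$\langle\varepsilon'-\varepsilon,R_1g_\omega\rangle_n=\frac{A\tau}m\sum_k\big(|\xi_k'|-\omega_k\xi_k\big)\ge\frac{A\tau}3.\tag{8}$$
Since $1/10>4/50$, we can fix an outcome satisfying both (7) and (8).

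**Deterministic part.** Write $a^1-a^2=g_\omega+z+\text{constant}$, with $z$ centered. Apply Lemma 1 and (3) to $e^1-e^2=\hat f^1-\hat f^2-h_\omega$. This gives
$$\delta\|z\|^2\le\|e^1-e^2\|_n^2\le4\gamma^2A\tau,$$
so $\|z\|\le4\gamma A$. The vector $u^2-u^0=\varepsilon'-\varepsilon-e^2+e^0$ is orthogonal to constants. Therefore
$$\langle u^2-u^0,R_1(a^1-a^2)\rangle_n\ge A\tau\Big\{\tfrac13-2\gamma-4\gamma(10+2\gamma)\Big\}>\frac{A\tau}4.$$
Lemma 2 bounds the same quantity by $\|h_\omega\|_n^2/4\le A\tau/4$, a contradiction. Since $A\tau=m^{1/2-s}/\sqrt n$, the theorem follows. ∎

### B.2 Proof of Theorem 2

We use two published inequalities.

- For a centered Gaussian vector, $\Pr(|Z_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|Z_i|\le t_i)$ (Šidák, 1967).
- The squared quadratic Wasserstein distance from a law to the standard Gaussian law is at most twice its relative entropy with respect to that Gaussian (Talagrand, 1996).

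Applying the second to a standard Gaussian vector $Z$ conditioned on a set $G$ gives $\mathbb E\operatorname{dist}^2(Z,G)\le2\log\{1/\Pr(Z\in G)\}$ in Euclidean distance. Combining Šidák's inequality with a distance bound of this kind is familiar from discrepancy theory (e.g. Rothvoss, 2017).

**Stochastic part.** Let $m=2^{\ell_0}$. Let $U$ be the span of $1$ and the vectors $R_j\psi_{\ell k}$ with $\ell\le\ell_0$, so $\dim U\le4m$. Define
$$G=\{v\in U^\perp:\ |\langle v,R_j\psi_{\ell k}\rangle_n|\le w_\ell\text{ for all }j,\ell,k\}.$$
Each $\langle\Pi_{U^\perp}\varepsilon,R_j\psi_{\ell k}\rangle_n$ has variance at most $1/n$, and it vanishes when $\ell\le\ell_0$. Thus
$$-\log\Pr(\Pi_{U^\perp}\varepsilon\in G)\le-\sum_{i\ge1}2m2^i\log(1-e^{-2i})\le4m\sum_{i\ge1}(2e^{-2})^i\le2m.$$
Let $v$ be the point of $G$ nearest to $\varepsilon$, and put $z=\varepsilon-v$. Then $\mathbb E\|z\|_n^2\le(4m+4m)/n$.

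**Deterministic part.** Put $f^0=R_1g_1+R_2g_2$ and $e=\hat f-f^0$. Let $P^0$ and $\hat P$ be the total penalties of the true and fitted components. Since $v\in G$, we have $\langle v,e\rangle_n\le\hat P+P^0$. By (6),
$$\|e\|_n^2\le\langle\varepsilon,e\rangle_n+P^0-\hat P\le\|z\|_n\|e\|_n+2P^0.$$
Hence $\|e\|_n^2\le\|z\|_n^2+4P^0$, which proves the first claim. For (5), use $\|\beta_\ell(g_j)\|_1\le M2^{-\ell(s-1/2)}$, which follows from Hölder's inequality. ∎

### B.3 Proof of Corollary 1

Let $m$ be the power of two in $[n^{1/8},2n^{1/8})$, and apply Theorem 1 with $s=3/2$ and $f^0=0$. If $\mathcal R(0)>cm/n$, letting $s\to\infty$ in the definition of $\pi_n$ gives a ratio of at least $cm$. Otherwise the ratio at $s=3/2$ is at least $cn^{1/4}/m$. Both are of order $n^{1/8}$.

Conversely, (5) with this $m$ bounds the ratio at $s$ by $8m+16C_{s,n}n^{\phi(s)}$, where
$$\phi(s)=\Big(s-\frac12\Big)\Big(\frac1{2s+1}-\frac18\Big)=\frac18-\frac{(2s-3)^2}{16(2s+1)}.$$
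For $s\ge1$, $C_{s,n}$ is uniformly bounded. For $1/2<s<1$, we have $C_{s,n}\le(\log_2n)^{3/2}$ and $\phi(s)\le1/8-1/48$. So the ratio is $O(n^{1/8})$ uniformly in $s$.

For a pair $s<s'$, let $\kappa$ be the stated power of $n$. Take a power of two $m\asymp\kappa\,m_*(s',1)$. Then $m\le m_*(s,1)$ for large $n$, and
$$m/m_*(s',1)\asymp\kappa\asymp\{m_*(s,1)/m\}^{s-1/2}.$$
The two alternatives in Theorem 1 give a ratio of at least order $\kappa$, at $s'$ or at $s$ respectively. Inequality (5) gives ratios $O(\kappa)$ at both. ∎

## C Proofs for tuned penalties

### C.1 Proof of Theorem 3

**Construction.** Let $K$ be the power of two in $[(rn)^{1/3},2(rn)^{1/3})$, and put
$$N=2^{-15}n/K^2,\qquad d=\lfloor(K-2)/r\rfloor.$$
We have $K/(8r)\le n/K^2\le K/r$ and $K/r\ge n^{1/9}$. So for large $n$, $N$ is a positive integer, $N\le d/2$, and $re^{-d/32}\le1/4$. Use the neighbor design with this $N$.

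For $1\le k<K$, let $g_k=\mathbf 1\{x>k/K\}$ and $h_k=R_1g_k-R_2g_k$. The vectors $Dg_k$ form the standard basis of $\mathbb R^{K-1}$, and $\|h_k\|_n^2=2N/n$. Define
$$B_k=\{a:\|D(a-g_k)\|_2^2\le1/8\},\qquad p_{\nu k}=\inf_{a\in B_k}Q_\nu(a).$$

Each finite infimum is attained. Indeed, $B_k$ is a compact set plus the line of constants. If that line contains a recession direction of $Q_\nu$, evenness makes $Q_\nu$ invariant along it, and we minimize over a compact set. Otherwise $Q_\nu$ and $B_k$ share no recession direction, which implies attainment (Rockafellar, 1970, Theorem 27.3).

Let $S_\nu$ consist of $d$ indices with the smallest values of $p_{\nu k}$. Since $rd<K-1$, some $k_0$ lies outside every $S_\nu$. Take $f^0=h_{k_0}$.

Call a fit *accurate* if $\|\hat f-f^0\|_n^2\le N/(8n)$. By Lemma 1 and (4), an accurate fit has $\hat a\in B_{k_0}$. We may therefore discard every $\nu$ with $p_{\nu k_0}=\infty$.

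For each remaining $\nu$, let the $K\times d$ matrix $A_\nu$ have as columns minimizers $a_{\nu k}$ of $Q_\nu$ over $B_k$, for $k\in S_\nu$. Then $DA_\nu$ is a matrix with orthonormal columns plus an error matrix whose squared Frobenius norm is at most $d/8$. At most $d/2$ singular values of the error exceed $1/2$. So there is a subspace $Z_\nu\subset\mathbb R^d$, of dimension at least $d/2$, on which $\|DA_\nu z\|_2\ge\|z\|_2/2$. It follows that
$$\|R_1A_\nu z\|_n\ge\|z\|_2/(4\sqrt K)\qquad(z\in Z_\nu).\tag{9}$$
Put $V_\nu=R_1A_\nu Z_\nu$. This is a nonrandom space of dimension at least $d/2$.

**Stochastic part.** Let $H$ be the sum of the ranges of $R_1$ and $R_2$, so $\dim H\le2K$. With probability at least $1-1/4-re^{-d/32}\ge1/2$,
$$\|\Pi_H\varepsilon\|_n^2\le8K/n,\qquad\|\Pi_{V_\nu}\varepsilon\|_n^2\ge d/(4n)\ \text{ for all }\nu.\tag{10}$$

**Deterministic part.** Suppose that (10) holds and that some fit with $P_1=\lambda Q_\nu$ is accurate. Its error has norm at most $\frac14\sqrt{d/n}$, because $N\le d/2$. With $u$ its residual, we obtain
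$$\|\Pi_{V_\nu}u\|_n\ge\tfrac14\sqrt{d/n},\qquad\|\Pi_Hu\|_n\le4\sqrt{K/n},\qquad\|\hat f\|_n\le2\sqrt{N/n}.$$

For $k\in S_\nu$ we have $Q_\nu(\pm a_{\nu k})\le p_{\nu k_0}\le Q_\nu(\hat a)$. Using (6) with $a=\pm a_{\nu k}$ and $b=0$ gives
$$|\langle u,R_1a_{\nu k}\rangle_n|\le\langle u,R_1\hat a\rangle_n\le\langle u,\hat f\rangle_n\le8\sqrt{KN}/n.$$
Combine this with (9) and $\|z\|_1\le\sqrt d\,\|z\|_2$ to get
$$\tfrac14\sqrt{d/n}\le\|\Pi_{V_\nu}u\|_n\le32K\sqrt{dN}/n.$$
This says $n\le2^{14}K^2N=n/2$, which is false.

So on the event (10) no fit is accurate. Every fit then has loss above $N/(8n)=2^{-18}K^{-2}\ge2^{-20}(rn)^{-2/3}$. ∎

### C.2 Proof of Theorem 4(a)

We build $r+1$ balls in which the smoother balls have the larger minimax risks. We then show that no single weight array serves two of them.

**Construction.** Put $J=\log_2n$, $\alpha=1/(8s_++4)$ and $h=\lfloor\alpha^2J/r\rfloor$. Define $\kappa$ by
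$$\kappa^{2s_++1}=2^{h(s_+-s_-)/r}.$$
For large $n$ we have $n^{c/r^2}\le\kappa\le n^{\alpha^2}$. Let $B$ be the power of two in $[r(r+1),2r(r+1))$. For $i=0,\dots,r$, set
$$s_i=s_-+\frac{i(s_+-s_-)}r,\qquad m_i=2^{\lfloor\alpha J\rfloor+ih},\qquad M_i=n^{-1/2}(m_i/\kappa)^{s_i+1/2},$$
$$d_i=\Big\lfloor\frac{m_i}{4rB}\Big\rfloor,\qquad\rho_i=\frac{d_i}{16n},\qquad\theta_{ij}=\frac{M_i\,m_j^{1/2-s_i}}r\quad(j\ne i).$$
For large $n$, $M_i\in[n^{-1/2},1]$. Moreover $m_*(s_i,M_i)=m_i/\kappa$, so
$$\rho_i\ge\frac{\kappa}{512\,r^3}\cdot\frac{m_*(s_i,M_i)}n.\tag{11}$$

Take $K=2m_r$ and split the mesh into $B$ equal intervals. Give each ordered pair $(i,j)$ with $i\ne j$ its own interval $I_{ij}$. On $I_{ij}\times I_{ij}$, place a mixture design with $n/B$ observations and parameter
$$2\rho_i/\theta_{ij}^2\le\delta_{ij}\le4\rho_i/\theta_{ij}^2.$$
Use the diagonal design on the unused intervals.

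To see that such $\delta_{ij}$ exist, note that
$$\rho_i/\theta_{ij}^2=n^{o(1)}\,m_i^{-1}\kappa^{2s_i+1}(m_j/m_i)^{2s_i-1}.$$
Its logarithm to base $n$ is within $(4s_++1)\alpha^2+o(1)$ of $-\alpha$. So it eventually lies in $[n^{-3\alpha/2},n^{-\alpha/2}]$. The available parameters are the multiples of $K^2/(Bn)$ in $[0,1]$. Since $\alpha<1/8$, this spacing is $o(n^{-1/2})$, which is fine enough.

Let $\Psi_{ij}$ be the set of wavelets at level $\log_2m_j$ supported in $I_{ij}$. For large $n$ it has at least $m_j/(2B)>rd_j$ members. Each member satisfies $T\psi=(1-\delta_{ij})\psi$.

Given the weight arrays, let $S^\nu_{ij}\subset\Psi_{ij}$ consist of $d_j$ members with the smallest $w^\nu$-weights. Choose $\varphi_{ij}\in\Psi_{ij}$ outside all $r$ of these sets, and let $v^\nu_{ij}$ be its $w^\nu$-weight. Define
$$g_i=\sum_{j\ne i}\theta_{ij}\varphi_{ij},\qquad f_i=R_1g_i-R_2g_i\in\mathcal F^{s_i}_{1,1}(M_i).$$

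**Stochastic part.** Let $G_i$ be the event that the following hold for all $j\ne i$ and all $\nu$:
$$|\langle\varepsilon,(R_1-R_2)\varphi_{ij}\rangle_n|\le\sqrt{2\delta_{ij}\rho_i},\qquad\sum_{\psi\in S^\nu_{ji}}\langle\varepsilon,R_1\psi\rangle_n^2\ge\frac{d_i}{4n}.$$
Here $\|(R_1-R_2)\varphi_{ij}\|_n^2=2\delta_{ij}$ and $|S^\nu_{ji}|=d_i$. Hence $\Pr(G_i)\ge1-re^{-d_i/32}-r^2e^{-d_i/16}\ge1/2$ for large $n$.

**Deterministic part.** Suppose that $f^0=f_i$, that $G_i$ holds, and that a fit with $P_1=\lambda P_{w^\nu}$ has loss at most $\rho_i$. Let $u$ be its residual, and fix $j\ne i$.

By Lemma 1, $\delta_{ij}\langle\hat a-g_i,\varphi_{ij}\rangle^2\le\rho_i$, so $\langle\hat a,\varphi_{ij}\rangle>0$. In the same way, $\langle\hat b,\varphi_{ij}\rangle<0$. The lasso optimality conditions then give $\langle u,R_1\varphi_{ij}\rangle_n=\lambda v^\nu_{ij}$ and $\langle u,R_2\varphi_{ij}\rangle_n\le0$. Thus
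$$\lambda v^\nu_{ij}\le\langle u,(R_1-R_2)\varphi_{ij}\rangle_n\le2\sqrt{2\delta_{ij}\rho_i}\le6\rho_i/\theta_{ij}.$$

The same conditions give $|\langle u,R_1\psi\rangle_n|\le\lambda v^\nu_{ji}$ for all $\psi\in S^\nu_{ji}$. The projection of $u$ onto the span of these $d_i$ orthonormal vectors has norm at least $\frac12\sqrt{d_i/n}-\sqrt{\rho_i}=\frac14\sqrt{d_i/n}$. Hence $\lambda v^\nu_{ji}\ge1/(4\sqrt n)$.

In particular $v^\nu_{ji}>0$. Dividing the two bounds and using $\rho_i\le m_i/(64rBn)$ gives
$$\frac{v^\nu_{ij}}{v^\nu_{ji}}\le\frac{24\sqrt n\,\rho_i}{\theta_{ij}}<\kappa^{s_i+1/2}\Big(\frac{m_j}{m_i}\Big)^{s_i-1/2}.\tag{12}$$

**Combining the balls.** Suppose that each of the $r+1$ signals admits such a fit for some noise vector in $G_i$. Then two signals $i<j$ use the same array $\nu$. Multiplying their inequalities (12) yields
$$1<\kappa^{2s_++1}(m_j/m_i)^{-(s_j-s_i)}\le\kappa^{2s_++1}2^{-h(s_+-s_-)/r}=1,$$
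a contradiction. So for some $i$, every fit has loss above $\rho_i$ throughout $G_i$. Inequality (11) completes the proof. ∎

### C.3 Proof of Theorem 4(b) and (c)

Put $J=\log_2n$ and $t_\pm=s_\pm-1/2$. Write $[z]$ for the point of $[t_-,t_+]$ nearest to $z$. For a ball with parameters $(s,M)$, put $t=s-1/2$ and $x_0=\log_2m_*\in[0,J]$.

**A general bound.** Let $w(x)=2^{\int_0^x\sigma}$ for a function $\sigma$ with values in $[t_-,t_+]$. Suppose that, for some $E\ge0$,
$$\int_{x_0}^x(\sigma-t)\le E\qquad\text{for all }x\ge0.\tag{13}$$
Choose $\lambda$ so that $\lambda w(x_0)=C_0n^{-1/2}$, where $C_0=\sup_{i\ge1}2\sqrt i\,2^{-t_-i}$.

Since $\sigma\ge t_-$, the weights $\lambda w(\ell)$ satisfy the hypothesis of Theorem 2 with $\ell_0=\lceil x_0\rceil$. By (13), $\lambda w(\ell)\le C_0n^{-1/2}2^Em_*^{-t}2^{t\ell}$. Using $n^{-1/2}m_*^{-t}M=m_*/n$, Theorem 2 gives
$$\sup_{\mathcal F^s_{1,1}(M)}\mathcal R\le(16+8C_02^E)\,m_*/n.$$

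**Part (b).** Split $[t_-,t_++1]$ into $r$ equal intervals with midpoints $c_\nu$, and take $\sigma_\nu(x)=[c_\nu-x/J]$. Put $\eta=(t_+-t_-+1)/(2r)$. Some $\nu$ satisfies $|c_\nu-x_0/J-t|\le\eta$.

For this $\nu$, the function $(\eta-|x-x_0|/J)_+$ bounds $\sigma_\nu(x)-t$ when $x\ge x_0$, and it bounds $t-\sigma_\nu(x)$ when $x\le x_0$. Thus (13) holds with $E=\eta^2J/2$, that is, $2^E=n^{\eta^2/2}$.

**Part (c).** Take $\sigma(x)=[J/(2x)-1]$, which is nonincreasing and does not depend on $s$. When $M=1$ we have $x_0=J/(2s+1)$, so $\sigma(x_0)=t$. Hence (13) holds with $E=0$. ∎
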